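\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{Rem}{Remark}[section]
\newcommand{\U}{\mathcal U}
\newcommand{\M}{\mathcal M}
\newcommand{\X}{\mathcal X}
\newcommand{\J}{\mathcal J}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Q}{\mathcal Q}
\newcommand{\D}{\mathcal D}
\newcommand{\Lin}{\mathcal L}
\newcommand{\Uad}{\mathcal U_{ad}}
\newcommand{\tm}{\widetilde m}
\newcommand{\tu}{\widetilde u}
\newcommand{\tT}{\widetilde T}

\begin{document}

\title[Time optimal control of the LLB equation: a short proof]
{A Short Proof of the Optimality Conditions for Time Optimal Control of the Landau-Lifshitz-Bloch Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

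\begin{abstract}
Patnaik and Sakthivel obtained a second-order sufficient condition for steering the Landau-Lifshitz-Bloch equation into an $L^2$ ball, with a cost that is quadratic in the arrival time and in the control. Their theorem concerns smooth bounded domains of dimension at most three. It assumes that a regular reference state enters the ball transversally before the final time and is twice differentiable in time at that instant. We give a short, self-contained proof under the same hypotheses and with the same quadratic form. One linear energy estimate solves both the linearized and the adjoint system. An exact formula for the increment of the cost then replaces the second variation of the state and the nonlinear remainder systems. The first-order necessary condition at a transversal entry is obtained on the way. We also give a brief proof that an optimal control exists when all admissible controls have regular states and one of these states reaches the ball.
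\end{abstract}
\subjclass[2020]{35Q60, 49J20, 49K20}
\keywords{Landau-Lifshitz-Bloch equation, Time optimal control, Hitting time, Second-order sufficient condition, Quadratic growth}
\maketitle

\section{Introduction}

In a hot ferromagnet both the direction and the length of the magnetization relax. The Landau-Lifshitz-Bloch (LLB) equation of Garanin \cite{Ga} accounts for both effects. It is therefore a natural model in which to ask how quickly an applied field can switch a heated sample.

Let $\Omega\subset\mathbb R^n$, $n\in\{1,2,3\}$, be a smooth bounded domain with outer normal $\eta$, let $T>0$, and write $\Omega_T=\Omega\times(0,T)$. Above the Curie temperature, and with the physical constants set to one, the magnetization $m:\Omega_T\to\mathbb R^3$ driven by a field $u$ obeys
\begin{equation}\label{LLB}
\begin{cases}
m_t-\Delta m=m\times\Delta m+m\times u-(1+|m|^2)\,m+u&\text{in }\Omega_T,\\
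\partial_\eta m=0&\text{on }\partial\Omega\times(0,T),\\
m(0)=m_0&\text{in }\Omega.
\end{cases}
\end{equation}
Throughout, $m_0\in H^2(\Omega)$ and $\partial_\eta m_0=0$.

\medskip
\noindent\textbf{Time Optimal Control Problem.}
Fix a target $m_\Omega\in L^2(\Omega)$ and a radius $\delta$ with $0<\delta<\|m_0-m_\Omega\|_{L^2(\Omega)}$. The cost to be minimized is
\[
\J(u)=\tfrac12\,T^*(u)^2+\tfrac12\,\|u\|_\U^2,\qquad
T^*(u)=\inf\big\{t\in[0,T]:\|m(t)-m_\Omega\|_{L^2(\Omega)}\le\delta\big\},
\]
where $\U=L^2(0,T;H^1(\Omega))\cap H^1(0,T;H^1(\Omega)^*)$.

Weak solutions of the uncontrolled equation were constructed by Le \cite{Le}, and strong solutions are treated in \cite{LST}. Regular solutions of \eqref{LLB}, and a tracking problem on a fixed time interval, were studied by Patnaik and Sakthivel \cite{PS1}. Costs of the above form were used by Fern\'andez-Cara \cite{FC} for fluids of variable density. Anh and Nguyet \cite{AN} derived second-order conditions for time optimal control of the Navier-Stokes-Voigt system. Second-order conditions with the final time as an independent variable are given in \cite{BPV} for the heat equation and in \cite{KKR} for semilinear equations. These results do not cover the quasilinear system \eqref{LLB}.

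The present problem was posed and solved by Patnaik and Sakthivel \cite{PS2}. They prove the existence of an optimal control, a first-order necessary condition and, as their final result, a second-order sufficient condition \cite[Theorems 2.2, 2.4 and 2.5]{PS2}. Theirs is the only earlier proof we know. It takes the solvability of the linearized and adjoint systems from \cite{PS1}. It then solves, by a Galerkin method and a bootstrap, a nonlinear auxiliary system with seventeen coefficient functions. That system is the model for two nonlinear remainder equations. Finally, an equation for the second variation of the state is introduced, and the hitting time is expanded along a sequence of controls.

\medskip
\noindent\textbf{Main Contributions of the Paper.}
The three theorems below are those of \cite{PS2}. What we contribute is a shorter proof, based on three observations.
\begin{enumerate}[(a)]
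\item The operator $I-\Delta$ maps the state space onto $\U$. Conjugation by it puts the linearized system in the same form as the adjoint system, so one $L^2$ energy estimate solves both.
\item States are multipliers of $\U$. Hence $m_t\in\U$, and \eqref{LLB} is a polynomial equation with values in $\U$. The implicit function theorem then differentiates the state, its time derivative and, at a transversal entry, the hitting time.
\item All states that reach the ball first meet it on the same sphere. Together with the adjoint equation, this gives an exact formula \eqref{EXACT} for the increment of $\J$, in which every nonlinear term is already of second order. First-order information on the state and the hitting time is therefore enough.
\end{enumerate}
The proofs of the optimality conditions use no result of \cite{PS1,PS2}, only the textbook facts listed in Subsection \ref{S-INEQ}.

The general devices are not ours. The implicit function theorem is a standard way to differentiate a control-to-state map; see for instance \cite{CM}. Expanding a cost with the adjoint state held fixed is the classical Lagrangian method; see \cite{Tr} and, for bilinear systems, \cite{ABK}. Our last step is the usual contradiction argument for Legendre forms \cite{BS,CT}, which \cite{PS2} also uses.

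Section \ref{S-MR} contains the statements and the inequalities. Existence is proved in Section \ref{S-EX}. Section \ref{S-FO} treats the linear systems and the first-order condition, and Section \ref{S-SO} proves the main theorem.

\section{Main Results and Inequalities}\label{S-MR}

\subsection{Main Results}
Let $H=L^2(\Omega;\mathbb R^3)$, with inner product $(\cdot,\cdot)$ and norm $\|\cdot\|$. Let $V=H^1(\Omega;\mathbb R^3)$, so that $V\subset H\subset V^*$. For $k=2,3$ put $H^k_N=\{y\in H^k(\Omega;\mathbb R^3):\partial_\eta y=0\}$. We abbreviate $L^2(0,T;X)$ to $L^2(X)$ and $C([0,T];X)$ to $C(X)$. The spaces of controls and of states are
\[
\U=\{u\in L^2(V):u_t\in L^2(V^*)\},\qquad
\M=\{m\in L^2(H^3_N):m_t\in L^2(V)\}.
\]
As in the computations of \cite{PS2}, the norm of $\U$ is that of the inner product
\[
((u,v))=\int_0^T\big[(u,v)_V+(u_t,v_t)_{V^*}\big]\,dt .
\]

A \emph{state} of $u\in\U$ is a regular solution of \eqref{LLB}, that is, a solution $m\in\M$. It is unique by Lemma \ref{L-STAB}, and it lies in $C^1([0,T];H)$ by \eqref{F} below. We put $T^*(u)=\J(u)=+\infty$ if $u$ has no state or if its state misses the ball. Otherwise, by continuity, $T^*(u)$ is the first time at which $\|m(t)-m_\Omega\|=\delta$. Given a nonempty closed convex set $\Uad\subset\U$, the problem is
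\[
\text{(TOCP)}\qquad\text{minimize }\J(u)\text{ over }u\in\Uad .
\]

\begin{Thm}[Existence of Optimal Control]\label{T-EX}
Suppose that every control in $\Uad$ has a state, and that $\J$ is finite at some point of $\Uad$. Then \textup{(TOCP)} has a solution.
\end{Thm}

\begin{Rem}
The first hypothesis is part of the setting of \cite{PS2}, where it is quoted from \cite[Theorem 2.2 and Remark 2.1]{PS1}. Namely, every control has a state if $n\le2$, and for $n=3$ the set $\Uad$ is required to satisfy a smallness condition that ensures the same. The next two theorems need only the state of the reference control.
\end{Rem}

For the optimality conditions, fix $\tu\in\Uad$ with state $\tm$. Put $\tT=T^*(\tu)$ and assume that
\begin{equation}\label{TR}
0<\tT<T\qquad\text{and}\qquad a:=\big(\tm_t(\tT),r\big)<0,\quad\text{where } r:=\tm(\tT)-m_\Omega .
\end{equation}
Set $\mu=-\tT/a$. The linearized operator is
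\[
\Lin z=z_t-\Delta z-z\times\Delta\tm-\tm\times\Delta z-z\times\tu+2(\tm\cdot z)\,\tm+(1+|\tm|^2)\,z .
\]
For $h\in\U$, let $z_h\in\M$ solve
\begin{equation}\label{LS}
\Lin z_h=h+\tm\times h,\qquad z_h(0)=0 .
\end{equation}
The adjoint state $\phi\in L^2(0,\tT;V)\cap H^1(0,\tT;V^*)$ is the weak solution of
\begin{equation}\label{AS}
\begin{cases}
\phi_t+\Delta\phi+\Delta(\phi\times\tm)+\Delta\tm\times\phi-\phi\times\tu-(1+|\tm|^2)\,\phi-2(\tm\cdot\phi)\,\tm=0,\\
\phi(\tT)=\mu r .
\end{cases}
\end{equation}
Here the equation holds in $L^2(0,\tT;V^*)$, and $\Delta$ is the weak Neumann Laplacian: $\langle\Delta y,v\rangle=-(\nabla y,\nabla v)$ for $y,v\in V$. Lemma \ref{L-LIN} shows that $z_h$ and $\phi$ exist, that they are unique, and that $\partial_tz_h\in C(H)$. Define
\begin{align*}
\D[h]&=-\frac{(z_h(\tT),r)}{a},\qquad
\Y(h)=\int_{\Omega_{\tT}}(\phi+\phi\times\tm)\cdot h\,dx\,dt+((\tu,h)),\\
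N(z,h)&=z\times\Delta z+z\times h-2(z\cdot\tm)\,z-|z|^2\,\tm .
\end{align*}
Let $\mathcal P$ be the tangent cone of $\Uad$ at $\tu$. It is the closure in $\U$ of the convex cone of feasible directions $\{\lambda(u-\tu):\lambda\ge0,\ u\in\Uad\}$.

\begin{Thm}[First-Order Optimality Condition]\label{T-FO}
If $\tu$ is a local minimizer of \textup{(TOCP)} and \eqref{TR} holds, then
\begin{equation}\label{FOC}
\Y(h)\ge0\qquad\text{for all }h\in\mathcal P .
\end{equation}
\end{Thm}

The main theorem is the following.

\begin{Thm}[Second-Order Optimality Condition]\label{T-SO}
Let $\tu\in\Uad$ have a state $\tm$, and assume \eqref{TR} and \eqref{FOC}. Assume that $\tm:[0,T]\to H$ is twice differentiable at $\tT$, and put
\begin{align}\label{Q}
\Q(h)={}&\|h\|_\U^2+\D[h]^2+\mu\,\big\|z_h(\tT)+\D[h]\,\tm_t(\tT)\big\|^2\\
&+\mu\,\big(\D[h]^2\,\tm_{tt}(\tT)+2\D[h]\,\partial_tz_h(\tT),\,r\big)
+2\int_{\Omega_{\tT}}\phi\cdot N(z_h,h)\,dx\,dt .\nonumber
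\end{align}
Suppose that $\Q(h)>0$ for every $h\in\mathcal P\setminus\{0\}$ with $\Y(h)=0$. Then there are $\epsilon,\sigma>0$ such that
\begin{equation}\label{QG}
\J(u)\ge\J(\tu)+\epsilon\,\|u-\tu\|_\U^2\qquad\text{for all }u\in\Uad\text{ with }\|u-\tu\|_\U\le\sigma .
\end{equation}
\end{Thm}

Multiplying formula (2.14) of \cite{PS2} by $2\tT/a=-2\mu$ shows that the last three terms of \eqref{Q} add up to the quantity $2\tT\,\mathcal G_{\tu}[h,h]$ of that paper. Thus $\Q$ is exactly the form in \cite[Theorem 2.5]{PS2}.

\subsection{Inequalities}\label{S-INEQ}
Let $A=I-\Delta$. This is the Riesz isometry of $V$ onto $V^*$, since $\langle Ay,v\rangle=(y,v)_V$. We use Gronwall's lemma, the implicit function theorem in Banach spaces, the embeddings $H^1\hookrightarrow L^4$ and $H^2\hookrightarrow L^\infty$, and the following standard facts.
\begin{enumerate}[label=(F\arabic*)]
\item\label{F1} \emph{Elliptic regularity} \cite{LM}. The operator $A$ maps $H^2_N$ onto $H$ and $H^3_N$ onto $V$ isomorphically. Hence $A:\M\to\U$ is an isomorphism.
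\item\label{F2} \emph{The space $\U$ and the heat equation} \cite{LM}. The space $C^\infty([0,T];V)$ is dense in $\U$, and $\U\hookrightarrow C(H)$. By \ref{F1}, $\M\hookrightarrow C(H^2_N)$. For $y,v\in\U$ the function $(y,v)$ is absolutely continuous, with derivative $\langle y_t,v\rangle+\langle v_t,y\rangle$. The map $y\mapsto(y_t+Ay,y(0))$ is an isomorphism of $\U$ onto $L^2(V^*)\times H$.
\item\label{F3} \emph{Compactness} \cite[Corollary 4]{Si}. The embeddings $\U\hookrightarrow L^2(H)$ and $\M\hookrightarrow C(V)$ are compact.
\item\label{F4} \emph{Method of continuity} \cite[Theorem 5.2]{GT}. Let $S_0,S_1$ be bounded linear operators between two Banach spaces, and let $S_\theta=(1-\theta)S_0+\theta S_1$. Suppose that the operators $S_\theta$, $0\le\theta\le1$, are uniformly bounded below and that $S_0$ is onto. Then $S_1$ is an isomorphism.
\end{enumerate}

In the next lemma, products are taken between scalar components, and $c$ depends only on $\Omega$ and $T$.

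\begin{Lem}\label{L-INEQ}\leavevmode
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\|fg\|_V\le c\,\|f\|_{H^2}\|g\|_V$ and $\|fg\|_{V^*}\le c\,\|f\|_V\|g\|$.
\item Multiplication is a bounded bilinear map $\M\times\U\to\U$.
\item For $b\in H^3(\Omega;\mathbb R^3)$ and $y\in V$,
\begin{equation}\label{CANC}
|(b\times y,y)_V|\le c\,\|b\|_{H^3}\,\|y\|\,\|y\|_V .
\end{equation}
\item For each $r\in H$, the quantity
\[
\omega_r(s)=\sup\big\{|(y(t)-y(t'),r)|:\ \|y\|_\U\le1,\ |t-t'|\le s\big\}
\]
tends to $0$ as $s\to0^+$.
\end{enumerate}
\end{Lem}

\begin{proof}
(i) We have $\|fg\|\le\|f\|_{L^\infty}\|g\|$ and $\|\nabla(fg)\|\le\|\nabla f\|_{L^4}\|g\|_{L^4}+\|f\|_{L^\infty}\|\nabla g\|$. Also $|(fg,v)|\le\|f\|_{L^4}\|g\|\,\|v\|_{L^4}$.

(ii) By duality, (i) gives $\|fg\|_{V^*}\le c\|f\|_{H^2}\|g\|_{V^*}$. For $m\in\M$ and $y\in C^\infty([0,T];V)$, these bounds and the Leibniz rule yield
\begin{align*}
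\|my\|_{L^2(V)}&\le c\,\|m\|_{C(H^2)}\|y\|_{L^2(V)},\\
\|(my)_t\|_{L^2(V^*)}&\le c\,\|m_t\|_{L^2(V)}\|y\|_{C(H)}+c\,\|m\|_{C(H^2)}\|y_t\|_{L^2(V^*)} .
\end{align*}
The embeddings and the density in \ref{F2} give the claim.

(iii) Since $(b\times\xi)\cdot\xi=0$ for $\xi\in\mathbb R^3$, we have $(b\times y,y)_V=\sum_i(\partial_ib\times y,\partial_iy)$. Now use $\|\nabla b\|_{L^\infty}\le c\|b\|_{H^3}$.

(iv) If $\|y\|_\U\le1$, then $\|y(t)-y(t')\|_{V^*}\le|t-t'|^{1/2}$ and $\|y(t)-y(t')\|\le c$. Hence $\omega_r(s)\le s^{1/2}\|v\|_V+c\|r-v\|$ for every $v\in V$, and $V$ is dense in $H$.
\end{proof}

Because $m\times Am=-m\times\Delta m$, the differential equation in \eqref{LLB} reads
\begin{equation}\label{F}
m_t=F(m,u):=(u-Am)+m\times(u-Am)-|m|^2m .
\end{equation}
By \ref{F1}, Lemma \ref{L-INEQ}(ii) and the inclusion $\M\subset\U$, both $F$ and $N$ are continuous polynomial maps $\M\times\U\to\U$. In particular, every state satisfies $m_t\in\U\subset C(H)$.

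\section{Existence of Optimal Control}\label{S-EX}

We start with the usual $L^2$ uniqueness estimate (compare \cite[Theorem 3.7]{LST}). Its constant depends on only one of the two states. For this reason the existence proof needs no a priori bound on states and no passage to the limit in the equation.

\begin{Lem}\label{L-STAB}
Let $m$ and $\bar m$ be states of $u$ and $\bar u$. Then $\|m-\bar m\|_{C(H)}\le C\,\|u-\bar u\|_{L^2(H)}$, where $C$ depends only on $\Omega$, $T$ and $\|\bar m\|_\M$. In particular, a control has at most one state.
\end{Lem}

\begin{proof}
By \eqref{F}, the differences $w=m-\bar m$ and $h=u-\bar u$ satisfy $w(0)=0$ and
\[
w_t+Aw+\big(|m|^2m-|\bar m|^2\bar m\big)=h+\bar m\times h-\bar m\times Aw+w\times(u-Am).
\]
Take the inner product with $w$. The cubic term is nonnegative, because $|\xi|^2\xi$ is the gradient of a convex function. The last term vanishes, and $-(\bar m\times Aw,w)=(\bar m\times w,w)_V$. By \eqref{CANC},
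\[
\frac12\frac d{dt}\|w\|^2+\|w\|_V^2\le\big(1+\|\bar m\|_{L^\infty}\big)\|h\|\,\|w\|+c\,\|\bar m\|_{H^3}\|w\|\,\|w\|_V .
\]
Since $\|\bar m\|_{H^3}\in L^2(0,T)$, Young's inequality and Gronwall's lemma give the result.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T-EX}]
A minimizing sequence $(u_k)$ is bounded in $\U$, and $\Uad$ is weakly closed. Along a subsequence, $u_k\rightharpoonup\bar u\in\Uad$ and $T^*(u_k)\to\tau\in[0,T]$. Let $m_k$ and $\bar m$ be the states of $u_k$ and $\bar u$. By \ref{F3}, $u_k\to\bar u$ in $L^2(H)$, so $m_k\to\bar m$ in $C(H)$ by Lemma \ref{L-STAB}. Therefore
\[
\|\bar m(\tau)-m_\Omega\|=\lim_{k\to\infty}\|m_k(T^*(u_k))-m_\Omega\|=\delta ,
\]
and $T^*(\bar u)\le\tau$. The norm is weakly lower semicontinuous, so $\J(\bar u)\le\lim_k\J(u_k)$.
\end{proof}

\section{Linearized System and First-Order Optimality Condition}\label{S-FO}

In this section and the next, $\tu$ has the state $\tm$ and \eqref{TR} holds.

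\subsection{Linearized System}
All the linear theory that we need comes from the following lemma.

\begin{Lem}\label{L-ONE}
Let $b\in\M$ and $k\in L^2(0,T)$. Let $K:\U\to L^2(V^*)$ be linear, with $\|(Ky)(t)\|_{V^*}\le k(t)\|y(t)\|$ for almost every $t$. Then
\[
y\longmapsto\big(y_t+A(y+b\times y)+Ky,\ y(0)\big)
\]
is an isomorphism of $\U$ onto $L^2(V^*)\times H$.
\end{Lem}

\begin{proof}
The map is bounded by Lemma \ref{L-INEQ}(i) and \ref{F2}. For $y\in\U$ and $0\le\theta\le1$, put
\[
f=y_t+Ay+\theta\,\big(A(b\times y)+Ky\big).
\]
Pair this equation with $y$ and use \eqref{CANC}. With $\ell=k+c\|b\|_{H^3}\in L^2(0,T)$, we get
\[
\frac12\frac d{dt}\|y\|^2+\|y\|_V^2\le\big(\|f\|_{V^*}+\ell\,\|y\|\big)\|y\|_V
\le\|f\|_{V^*}^2+\ell^2\|y\|^2+\frac12\|y\|_V^2 .
\]
Gronwall's lemma bounds $y$ in $C(H)\cap L^2(V)$, and the equation then bounds $y_t$ in $L^2(V^*)$. Thus $\|y\|_\U\le C(\|f\|_{L^2(V^*)}+\|y(0)\|)$, with $C$ independent of $\theta$. The case $\theta=0$ is the heat equation in \ref{F2}, so \ref{F4} applies.
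\end{proof}

Let $\M_0=\{w\in\M:w(0)=0\}$, and introduce the Banach space
\[
\X=\{w\in\M_0:w_t\in\U\},\qquad\|w\|_\X=\|w\|_\M+\|w_t\|_\U .
\]
By \ref{F2}, $\X\hookrightarrow C^1([0,T];H)$.

\begin{Lem}\label{L-LIN}\leavevmode
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\Lin$ is an isomorphism of $\M_0$ onto $L^2(V)$, and of $\X$ onto $\U$. In particular, \eqref{LS} is uniquely solvable and $h\mapsto z_h$ is a bounded linear map $\U\to\X$.
\item System \eqref{AS} has a unique weak solution $\phi$, and
\begin{equation}\label{DUAL}
\mu\,\big(w(\tT),r\big)=\int_{\Omega_{\tT}}\phi\cdot\Lin w\,dx\,dt\qquad\text{for all }w\in\M_0 .
\end{equation}
\end{enumerate}
\end{Lem}

\begin{proof}
Define the $3\times3$ matrix field $B$ by
\[
B\xi=\xi\times(A\tm-\tu)+|\tm|^2\xi+2(\tm\cdot\xi)\,\tm,\qquad\xi\in\mathbb R^3 .
\]
Its entries lie in $\U\subset L^2(V)$. Substitute $\Delta=I-A$ in $\Lin$ and in \eqref{AS}. In each case the two new cross products of order zero cancel. We obtain
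\begin{equation}\label{LB}
\Lin z=z_t+Az+\tm\times Az+Bz ,
\end{equation}
and the adjoint equation becomes
\begin{equation}\label{AB}
-\phi_t+A(\phi-\tm\times\phi)+B^\top\phi=0 .
\end{equation}

(i) For $z\in\M$ and $y=Az\in\U$, formula \eqref{LB} gives
\[
A\Lin z=y_t+A(y+\tm\times y)+ABA^{-1}y .
\]
By Lemma \ref{L-INEQ}(i) and \ref{F1}, $\|ABA^{-1}y\|_{V^*}=\|BA^{-1}y\|_V\le c\|B\|_{H^1}\|y\|$ at almost every time. So Lemma \ref{L-ONE} applies with $b=\tm$ and $K=ABA^{-1}$. Since $A$ maps $\M$ onto $\U$ and $L^2(V)$ onto $L^2(V^*)$ isomorphically, $\Lin:\M_0\to L^2(V)$ is an isomorphism.

By \eqref{LB} and Lemma \ref{L-INEQ}(ii), the map $z\mapsto\Lin z-z_t$ is bounded from $\M$ to $\U$. Hence $\Lin z\in\U$ if and only if $z_t\in\U$. Thus $\Lin:\X\to\U$ is a bounded bijection, and so an isomorphism.

(ii) By Lemma \ref{L-INEQ}(i), $\|B^\top y\|_{V^*}\le c\|B\|_{H^1}\|y\|$. After reversing time on $(0,\tT)$, Lemma \ref{L-ONE} with $b=-\tm$ and $K=B^\top$ gives a unique solution of \eqref{AB} with $\phi(\tT)=\mu r$. For $w\in\M_0$, by \ref{F2},
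\[
\frac d{dt}(\phi,w)=(\phi-\tm\times\phi,Aw)+(\phi,Bw)+(\phi,w_t)=(\phi,\Lin w).
\]
Integration over $(0,\tT)$ gives \eqref{DUAL}.
\end{proof}

\subsection{First-Order Optimality Condition}
We now differentiate the state and the hitting time once. No higher derivative of either will be used.

\begin{Lem}\label{L-IFT}
For all sufficiently small $h\in\U$, the control $\tu+h$ has a state $\tm+w_h$ with $w_h\in\X$, and $s_h:=T^*(\tu+h)-\tT$ is finite. As $\|h\|_\U\to0$,
\begin{equation}\label{FIRST}
\|w_h-z_h\|_\X+\big|s_h-\D[h]\big|=o(\|h\|_\U).
\end{equation}
\end{Lem}

\begin{proof}
Let $w\in\X$. Expanding \eqref{F} shows that $\tm+w$ is a state of $\tu+h$ if and only if
\begin{equation}\label{W}
\Lin w=h+\tm\times h+N(w,h)-|w|^2w .
\end{equation}
The difference of the two sides is a continuous polynomial map $\X\times\U\to\U$. It vanishes at $(0,0)$, where its derivative in $w$ is the isomorphism $\Lin$. The implicit function theorem gives a smooth solution map $h\mapsto w_h\in\X$ near $0$, with $w_0=0$ and with derivative $h\mapsto z_h$ at $0$. By Lemma \ref{L-STAB}, $\tm+w_h$ is the only state of $\tu+h$.

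Next consider
\[
g(t,h)=\tfrac12\|\tm(t)+w_h(t)-m_\Omega\|^2-\tfrac12\delta^2 .
\]
The evaluation $(t,w)\mapsto w(t)$ is of class $C^1$ on $(0,T)\times C^1([0,T];H)$, because its two partial derivatives are continuous. Hence $g$ is $C^1$ near $(\tT,0)$, and
\[
g(\tT,0)=0,\qquad\partial_tg(\tT,0)=a\ne0,\qquad\partial_hg(\tT,0)h=(z_h(\tT),r).
\]
By the implicit function theorem there is a small $\kappa>0$ such that, for small $h$, the function $g(\cdot,h)$ has exactly one zero $\tau(h)$ in $(\tT-\kappa,\tT+\kappa)$. Moreover $\tau(h)=\tT+\D[h]+o(\|h\|_\U)$.

By the definition of $\tT$, the function $g(\cdot,0)$ is positive on the compact interval $[0,\tT-\kappa]$. Since $w_h\to0$ in $C(H)$, so is $g(\cdot,h)$ for small $h$. Thus $\tau(h)$ is the first zero of $g(\cdot,h)$, that is, $\tau(h)=T^*(\tu+h)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T-FO}]
For small $h$, the definition of $\J$ gives
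\begin{equation}\label{INC}
\J(\tu+h)-\J(\tu)=\tT s_h+((\tu,h))+\tfrac12s_h^2+\tfrac12\|h\|_\U^2 .
\end{equation}
By \eqref{DUAL}, \eqref{LS} and the identity $\phi\cdot(\tm\times h)=(\phi\times\tm)\cdot h$,
\[
\tT\,\D[h]=\mu\,(z_h(\tT),r)=\int_{\Omega_{\tT}}(\phi+\phi\times\tm)\cdot h\,dx\,dt .
\]
In view of \eqref{FIRST}, $\J$ is Fr\'echet differentiable at $\tu$ with derivative $\Y$. At a local minimizer, $\Y$ is therefore nonnegative on feasible directions, and by continuity on their closure $\mathcal P$.
\end{proof}

\section{Second-Order Optimality Condition}\label{S-SO}

\begin{proof}[Proof of Theorem \ref{T-SO}]
In Steps I and II, $h\in\U$ is small, and we write $\rho=\|h\|_\U$, $w=w_h$ and $s=s_h$. By \eqref{FIRST} and Lemma \ref{L-LIN}(i), $\|w\|_\X+|s|=O(\rho)$.

\medskip
\noindent\textbf{Step I:} \emph{An exact formula for the increment.}
The displacement of the entry point is
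\[
e:=(\tm+w)(\tT+s)-\tm(\tT)=w(\tT)+s\,\tm_t(\tT)+R,
\]
where
\[
R=\int_0^s\big[\tm_t(\tT+\theta)-\tm_t(\tT)+w_t(\tT+\theta)\big]\,d\theta .
\]
Both entry points lie on the target sphere, so $\|r+e\|=\|r\|$. Equivalently, $(e,r)+\frac12\|e\|^2=0$. Multiplying by $\mu$ and using $\mu a=-\tT$, we get
\[
\tT s=\mu\,(w(\tT),r)+\mu\,(R,r)+\frac\mu2\|e\|^2 .
\]
We express the first term on the right by \eqref{DUAL} and \eqref{W}, and insert the result in \eqref{INC}. This gives
\begin{align}\label{EXACT}
\J(\tu+h)-\J(\tu)={}&\Y(h)+\frac12\|h\|_\U^2+\frac12s^2+\frac\mu2\|e\|^2+\mu\,(R,r)\\
&+\int_{\Omega_{\tT}}\phi\cdot\big(N(w,h)-|w|^2w\big)\,dx\,dt .\nonumber
\end{align}

\medskip
\noindent\textbf{Step II:} \emph{The expansion}
\begin{equation}\label{TAYLOR}
\J(\tu+h)=\J(\tu)+\Y(h)+\tfrac12\Q(h)+o(\|h\|_\U^2).
\end{equation}
Since $\tm_t\in C(H)$ and $\|w_t\|_{C(H)}=O(\rho)$, we have $\|R\|=o(\rho)$. Hence \eqref{FIRST} gives
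\[
s^2=\D[h]^2+o(\rho^2),\qquad
\|e\|^2=\big\|z_h(\tT)+\D[h]\,\tm_t(\tT)\big\|^2+o(\rho^2).
\]
Let $|\theta|\le|s|$. The differentiability of $\tm_t$ at $\tT$ and Lemma \ref{L-INEQ}(iv) give, uniformly in $\theta$,
\begin{align*}
\big(\tm_t(\tT+\theta)-\tm_t(\tT),r\big)&=\theta\,(\tm_{tt}(\tT),r)+o(\rho),\\
\big|\big(w_t(\tT+\theta)-w_t(\tT),r\big)\big|&\le\omega_r(|s|)\,\|w_t\|_\U=o(\rho).
\end{align*}
Also $\|w_t(\tT)-\partial_tz_h(\tT)\|=o(\rho)$ by \eqref{FIRST}. Integrating in $\theta$ and using $s=\D[h]+o(\rho)$, we find
\[
(R,r)=\big(\tfrac12\D[h]^2\,\tm_{tt}(\tT)+\D[h]\,\partial_tz_h(\tT),\,r\big)+o(\rho^2).
\]
Finally, $N:\M\times\U\to\U$ is a continuous quadratic map, and $|w|^2w=O(\rho^3)$ in $\U$. By \eqref{FIRST},
\[
N(w,h)-|w|^2w=N(z_h,h)+o(\rho^2)\qquad\text{in }\U\subset L^2(H).
\]
Substituting these four expansions in \eqref{EXACT} proves \eqref{TAYLOR}.

\medskip
\noindent\textbf{Step III:} \emph{The form $\Q(h)-\|h\|_\U^2$ is weakly sequentially continuous.}
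Let $h_k\rightharpoonup h$ in $\U$, and write $z_k=z_{h_k}$. The linear functionals $\D[h]$ and $(\partial_tz_h(\tT),r)$ are bounded on $\U$ by Lemma \ref{L-LIN}(i), so they converge along the sequence. Moreover $z_k\rightharpoonup z_h$ in $\M$, so $z_k\to z_h$ in $C(V)\subset C(L^4)$ by \ref{F3}. This settles all terms except the integral.

The integrand is
\[
\phi\cdot N(z_k,h_k)=(\phi\times z_k)\cdot(\Delta z_k+h_k)-2(\phi\cdot z_k)(\tm\cdot z_k)-\big((\phi\cdot\tm)z_k\big)\cdot z_k .
\]
Recall that $\phi\in L^2(0,\tT;L^4)$ and that $\tm$ is bounded. In each of the three products, the first factor therefore converges strongly in $L^2(\Omega_{\tT})$, and the second converges weakly there. Hence the integral converges to its value at $h$.

\medskip
\noindent\textbf{Step IV:} \emph{Quadratic growth.}
Suppose that \eqref{QG} fails for every $\epsilon$ and $\sigma$. Then there are $u_k\in\Uad$ with
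\[
0<\rho_k:=\|u_k-\tu\|_\U\le1/k,\qquad\J(u_k)<\J(\tu)+\rho_k^2/k .
\]
The unit vectors $h_k=(u_k-\tu)/\rho_k$ lie in the closed convex set $\mathcal P$. Along a subsequence, $h_k\rightharpoonup h\in\mathcal P$ with $\|h\|_\U\le1$. By Steps II and III,
\[
\frac{\Y(h_k)}{\rho_k}+\frac12\Q(h_k)\le o(1),\qquad
\Q(h_k)\longrightarrow q:=\Q(h)+1-\|h\|_\U^2 .
\]
Since $\Y(h_k)\ge0$ by \eqref{FOC}, it follows that $q\le0$ and that $\Y(h)=\lim_k\Y(h_k)=0$. If $h=0$, then $q=1$. If $h\ne0$, then $q\ge\Q(h)>0$ by hypothesis. Both cases contradict $q\le0$.
\end{proof}

\begin{Rem}
In \cite[Section 5]{PS2} the time derivative of the linearized state is paired with $r$ in the duality between $V^*$ and $V$. As written, that step asks for $m_\Omega\in V$. Lemma \ref{L-INEQ}(iv) is what allows every $m_\Omega\in H$ in Step II.
\end{Rem}

\section{Conclusion}

The second-order sufficient condition of \cite{PS2} needs only two $L^2$ energy estimates, those of Lemmas \ref{L-STAB} and \ref{L-ONE}. Both rest on the cancellation \eqref{CANC}. The rest of the proof is differential calculus, the identity \eqref{EXACT} and a compactness argument.

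The expansion \eqref{TAYLOR} holds in a full neighbourhood of $\tu$. It uses only \eqref{TR} and the twofold differentiability of $\tm$ at $\tT$. Under these two assumptions it also gives a necessary condition: at a local minimizer, $\Q(h)\ge0$ for every feasible direction $h$ with $\Y(h)=0$. To see this, apply \eqref{TAYLOR} to $\lambda h$, divide by $\lambda^2$ and let $\lambda\to0^+$. Like those of \cite{PS2}, the optimality conditions proved here do not cover tangential contact with the target or arrival exactly at time $T$.

\begin{thebibliography}{99}

\bibitem{AN} C. T. Anh and T. M. Nguyet, \emph{Time optimal control of the unsteady 3D Navier-Stokes-Voigt equations}, Appl. Math. Optim. \textbf{79} (2019), 397--426.

\bibitem{ABK} M. S. Aronna, J. F. Bonnans and A. Kr\"oner, \emph{Optimal control of infinite dimensional bilinear systems: application to the heat and wave equations}, Math. Program. \textbf{168} (2018), 717--757.

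\bibitem{BPV} L. Bonifacius, K. Pieper and B. Vexler, \emph{A priori error estimates for space-time finite element discretization of parabolic time-optimal control problems}, arXiv:1802.00611.

\bibitem{BS} J. F. Bonnans and A. Shapiro, \emph{Perturbation Analysis of Optimization Problems}, Springer, 2000.

\bibitem{CM} E. Casas and M. Mateos, \emph{Boundary bilinear control of semilinear parabolic PDEs: quadratic convergence of the SQP method}, arXiv:2505.24237.

\bibitem{CT} E. Casas and F. Tr\"oltzsch, \emph{Second order analysis for optimal control problems: improving results expected from abstract theory}, SIAM J. Optim. \textbf{22} (2012), 261--279.

\bibitem{FC} E. Fern\'andez-Cara, \emph{Motivation, analysis and control of the variable density Navier-Stokes equations}, Discrete Contin. Dyn. Syst. Ser. S \textbf{5} (2012), 1021--1090.

\bibitem{Ga} D. A. Garanin, \emph{Fokker-Planck and Landau-Lifshitz-Bloch equations for classical ferromagnets}, Phys. Rev. B \textbf{55} (1997), 3050--3057.

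\bibitem{GT} D. Gilbarg and N. S. Trudinger, \emph{Elliptic Partial Differential Equations of Second Order}, 2nd ed., Springer, 1983.

\bibitem{KKR} H. Khanh, B. T. Kien and A. R\"osch, \emph{Second-order optimality conditions for time-optimal control problems governed by semilinear parabolic equations}, ESAIM Control Optim. Calc. Var. \textbf{31} (2025), Paper No. 100.

\bibitem{Le} K. N. Le, \emph{Weak solutions of the Landau-Lifshitz-Bloch equation}, J. Differential Equations \textbf{261} (2016), 6699--6717.

\bibitem{LST} K. N. Le, A. L. Soenjaya and T. Tran, \emph{The Landau-Lifshitz-Bloch equation on polytopal domains: unique existence and finite element approximation}, arXiv:2406.05808.

\bibitem{LM} J.-L. Lions and E. Magenes, \emph{Non-Homogeneous Boundary Value Problems and Applications}, Vol. I, Springer, 1972.

\bibitem{PS1} S. Patnaik and K. Sakthivel, \emph{Magnetization control problem for the 2D and 3D evolutionary Landau-Lifshitz-Bloch equation}, arXiv:2503.09266.

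\bibitem{PS2} S. Patnaik and K. Sakthivel, \emph{Time optimal control problem for the Landau-Lifshitz-Bloch equation}, arXiv:2512.17839.

\bibitem{Si} J. Simon, \emph{Compact sets in the space $L^p(0,T;B)$}, Ann. Mat. Pura Appl. (4) \textbf{146} (1987), 65--96.

\bibitem{Tr} F. Tr\"oltzsch, \emph{Optimal Control of Partial Differential Equations: Theory, Methods and Applications}, Graduate Studies in Mathematics 112, American Mathematical Society, 2010.

\end{thebibliography}

\end{document}
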